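# The Fourth-Root Rate Is Optimal for Screening in Sparse Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening rules for $\ell_1$-regularized regression discard a feature once its entry in the dual certificate is known to be less than one in absolute value. Liang and Poon brought these rules to the online setting and showed that $t$ samples determine the certificate of the expected loss up to an error of order $t^{-1/4}$. Although the gradient at any given point can be estimated at rate $t^{-1/2}$, we prove that no method improves their exponent. With $n$ features and regularization parameter $\lambda$, the minimax error over smooth convex losses is of order $\min\{1,\lambda^{-3/2}(\log n/t)^{1/4}\}$. Safely discarding the features with margin $\delta$, with failure probability $\alpha$, takes $\Theta(\lambda^{-6}\delta^{-4}\log(n/\alpha))$ samples. In high dimension, the same rate holds separately for the squared, logistic and squared hinge losses. For the LASSO we locate the transition to the rate $t^{-1/2}$. For logistic regression, three features already force an identification time of order $\delta^{-4}$, unless $\delta$ is exponentially small in $1/\lambda$.

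## 1 Introduction

### 1.1 Background

Sparse regression on a stream of data is usually posed as
$$\min_{\beta\in\mathbb R^n}\ \big\{P_\lambda(\beta)=F(\beta)+\lambda\|\beta\|_1\big\},\qquad F(\beta)=\mathbb E_{(x,y)\sim\Lambda}\,f_y(x^\top\beta).\tag{$P_\lambda$}$$
Here $\lambda\in(0,1]$, and the distribution $\Lambda$ on $[-1,1]^n\times\mathcal Y$ is seen only through independent samples. We use two assumptions on the loss, the second only for lower bounds.

- **(H.1)** Each $f_y:\mathbb R\to[0,\infty)$ is convex with a $1$-Lipschitz derivative, and $f_y(0)\le1$.
- **(H.2)** We have $1\in\mathcal Y$. For some $c_0\in(0,1]$, the function $\phi=f_1$ satisfies $\phi'(c_0)\le-c_0$, and $\phi'(u)-c_0u$ is nondecreasing on $[-c_0,c_0]$.

Both hold, with $c_0=1/5$, for the squared loss $\frac12(z-y)^2$ with $|y|\le1$. They also hold with this constant for the logistic loss $\log(1+e^{-yz})$ and the squared hinge loss $\frac12(1-yz)_+^2$, with $y=\pm1$.

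#### 1.1.1 Screening and identification

The *dual certificate* is $Z^\star=-\nabla F(\beta^\star)/\lambda$, where $\beta^\star$ solves $(P_\lambda)$. Feature $j$ has *margin* $1-|Z_j^\star|$, and it may be discarded if this margin is positive. Safe screening, introduced by El Ghaoui et al. (2010), detects such features by enclosing the certificate in a computable region. The gap safe region of Ndiaye et al. (2017) has a radius proportional to the square root of a duality gap. Bounds on the number of iterations before identification, in terms of the margin, appear in Nutini et al. (2019) and Ndiaye et al. (2020).

For expected losses, Lee and Wright (2012) and Duchi and Ruan (2021) prove identification results for dual averaging under non-degeneracy and curvature conditions. Liang and Poon (2021) construct an online screening rule that is safe for the running empirical objective. Without any curvature condition, they show that the certificate $Z^{\star,(t)}$ of that objective satisfies, for uniform weights,
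$$\mathbb E\|Z^{\star,(t)}-Z^\star\|_\infty=O(t^{-1/4}),\tag{1.1}$$
with a constant that grows polynomially in $n$. They also propose a sampling check to guard against false removals for $(P_\lambda)$.

One may suspect that (1.1) is loose. The gradient at a fixed point is a mean, so it can be estimated at rate $t^{-1/2}$. The same is true of $Z^\star$ for the LASSO with orthonormal features, where it is $\mathbb E[xy]/\lambda$ clipped to $[-1,1]^n$. The known slow-rate lower bounds (Tsybakov, 2003; Foygel and Srebro, 2011; Hazan et al., 2014) concern the excess risk. They do not settle the matter, since a screening rule need not output a good predictor.

### 1.2 Our contributions

We determine how far (1.1), and screening for $(P_\lambda)$, can be improved. The answer is given by
$$\psi=\min\Big\{1,\ \lambda^{-3/2}\Big(\frac{\log n}{t}\Big)^{1/4}\Big\}.$$

(i) Over the losses in (H.1), both the minimax error for $Z^\star$ and the smallest margin that can be screened safely are of order $\psi$ (Theorem 3.2). The lower bound allows unlimited memory and computation, and it concerns a single feature named in advance. The rate is attained in one pass with $O(n)$ memory.

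(ii) Every loss satisfying (H.1) and (H.2) has rate $\psi$ in high dimension (Theorem 3.3). For the LASSO, the rate in every dimension is $\min\{\psi,\lambda^{-2}\sqrt{n/t}\}$, up to a factor $(\log n)^{3/2}$ (Theorem 3.4).

(iii) There is a non-degenerate logistic problem with three features on which every safe sequential rule needs at least of order $\lambda^{-5}\delta^{-4}$ samples to identify the support (Theorem 3.5).

**Remark 1.1.** The main new ingredient is Lemma 4.1, which turns an undetectable decrease $\Gamma$ of the optimal value into a change of order $\sqrt\Gamma$ in one entry of the optimal gradient. The other tools have precedents.

- Our priors use the moment matching method of Lepski et al. (1999), in the one-sided form of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Lemma 4.2 is a Bernoulli analogue of the construction behind Theorem 2.1 of Carpentier et al. (2021).
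- The nearly flat direction in our logistic example is that of Hazan et al. (2014).
- Our upper bounds use standard methods. The empirical one refines the argument for (1.1). The online one uses exponentiated gradient (Kivinen and Warmuth, 1997) and the self-bounding argument of Srebro et al. (2010).

**Paper organization.** Section 2 defines the estimation and screening problems. Section 3 states the results, and Section 4 describes the hard distributions. The proofs are in the appendix.

## 2 Safe screening for the expected loss

### 2.1 The dual certificate

Write $\theta_\beta=f_y'(x^\top\beta)$ and $\theta^\star=\theta_{\beta^\star}$. Assumption (H.1) gives
$$f_y'(z)^2\le2f_y(z),\qquad \big(f_y'(z)-f_y'(z')\big)^2\le\big(f_y'(z)-f_y'(z')\big)(z-z').\tag{2.1}$$
Since $P_\lambda(\beta^\star)\le P_\lambda(0)\le1$, we have $\|\beta^\star\|_1\le1/\lambda$ and $\mathbb E(\theta^\star)^2\le2$. Combining (2.1) with $Z^\star\in\partial\|\beta^\star\|_1$ gives, for every $\beta$,
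$$\mathbb E(\theta_\beta-\theta^\star)^2\le\langle\nabla F(\beta),\beta-\beta^\star\rangle+\lambda\|\beta\|_1-\lambda\|\beta^\star\|_1.\tag{2.2}$$
The right side is nonpositive when $\beta$ is also a solution. Hence $\theta^\star$ and $Z^\star$ do not depend on the choice of solution, and every solution vanishes on the features with positive margin.

### 2.2 Screening rules

A *rule* maps $t$ independent samples, and possibly independent randomness, to a set $\mathcal S$ of discarded features. It may depend on every parameter except $\Lambda$.

**Definition 2.1 (Correct rule).** A rule is *$(\delta,\alpha)$-correct* if, for every $\Lambda$, the following both hold with probability at least $1-\alpha$:

- some solution of $(P_\lambda)$ vanishes on $\mathcal S$;
- $\mathcal S$ contains every feature with margin at least $\delta$.

Let $\mathcal D_f=\mathcal D_f(n,t,\lambda)$ be the infimum of the $\delta\in(0,1]$ for which a $(\delta,1/4)$-correct rule exists, with $\inf\emptyset=1$. Let
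$$\mathcal E_f=\inf_{\hat Z}\sup_\Lambda\ \mathbb E\|\hat Z-Z^\star\|_\infty$$
be the minimax error of estimators based on $t$ samples. The set $\mathcal S=\{j:|\hat Z_j|<1-\delta/2\}$ meets both requirements whenever $\|\hat Z-Z^\star\|_\infty<\delta/2$. Markov's inequality therefore gives
$$\mathcal D_f\le8\,\mathcal E_f.\tag{2.3}$$

## 3 Optimal rates for online screening

In view of (2.3), we bound $\mathcal E_f$ from above in Section 3.1 and $\mathcal D_f$ from below in Section 3.2. Section 3.3 treats sequential rules. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants, and $\lambda_0>0$ is a sufficiently small absolute constant.

### 3.1 Upper bounds

The empirical certificate $Z^{\star,(t)}$ is the certificate of $(P_\lambda)$ with $\Lambda$ replaced by the empirical distribution of the $t$ samples.

For a one-pass estimator, put
$$\mathcal V=\{0,\pm e_1/\lambda,\dots,\pm e_n/\lambda\},\qquad \epsilon_t=\lambda^{-1}\sqrt{\log(2n+1)/t},\qquad \eta=\lambda^2\epsilon_t.$$
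Start from the uniform distribution $\pi_1$ on $\mathcal V$. For $s=1,\dots,t$, set
$$\beta_s=\sum_{u\in\mathcal V}\pi_s(u)u,\qquad\theta_s=f_{y_s}'(x_s^\top\beta_s),\qquad\pi_{s+1}(u)\propto\pi_s(u)e^{-\eta(\theta_sx_s^\top u+\lambda\|u\|_1)}.$$
Let $\bar Z_t$ be $-\frac1{\lambda t}\sum_s\theta_sx_s$ clipped to $[-1,1]^n$. Apart from the clipping, this is the online certificate of Liang and Poon along these iterates. It takes $O(n)$ memory and $O(n)$ operations per sample.

**Proposition 3.1 (Estimation of the certificate).** *Assume (H.1).*

*(i) Both $\hat Z=Z^{\star,(t)}$ and $\hat Z=\bar Z_t$ satisfy*
$$\mathbb E\|\hat Z-Z^\star\|_\infty\le\min\big\{2,\ 6\lambda^{-3/2}(\log(2n+1)/t)^{1/4}\big\}.$$

*(ii) There is an absolute constant $C$ such that, if $\delta\le1$ and $t\ge C\lambda^{-6}\delta^{-4}\log(2n/\alpha)$, then $\|Z^{\star,(t)}-Z^\star\|_\infty<\delta/2$ with probability at least $1-\alpha$.*

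*(iii) For the squared loss, $\mathbb E\|Z^{\star,(t)}-Z^\star\|_\infty\le11\lambda^{-2}\sqrt{n/t}$.*

### 3.2 Matching lower bounds

Let $f^\lambda_y(z)=H(z-y)$, with $|y|\le1$, be the Huber loss with threshold $K=1/(1600\lambda)$. That is, $H(0)=0$ and $H'(u)$ is $u$ clipped to $[-K,K]$. For $\lambda\le\lambda_0$ it satisfies (H.1) and (H.2) with $c_0=1/5$.

**Theorem 3.2 (Exact rate).** *Let $n\ge3$ and $\lambda\le\lambda_0$.*

*(i) For every $t\ge1$, with suprema over the losses satisfying (H.1),*
$$\sup_f\mathcal D_f\ \asymp\ \sup_f\mathcal E_f\ \asymp\ \psi.$$

*(ii) Let $\delta\in(0,1]$ and $\alpha\in(0,1/4]$. In the worst case over these losses, the least number of samples admitting a $(\delta,\alpha)$-correct rule is of order*
$$\lambda^{-6}\delta^{-4}\log(n/\alpha).$$

*Both lower bounds hold for $f=f^\lambda$.*

Thus the exponent in (1.1) is optimal with three features. The dependence on $n$ can be reduced to $(\log n)^{1/4}$ and no further. In high dimension the choice of loss does not matter.

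**Theorem 3.3 (Every loss).** *Assume (H.1) and (H.2), and let $n\ge3$, $\lambda\le c_0/8$ and $\varepsilon\in(0,1)$. If $n^{1-\varepsilon}\ge\max\{\lambda^{-4},\sqrt t/\lambda\}$, then*
$$\varepsilon^2\psi\lesssim\mathcal D_f\lesssim\mathcal E_f\lesssim\psi,$$
*with constants depending only on $c_0$.*

For the LASSO there is a transition near $n=\lambda\sqrt t$.

**Theorem 3.4 (LASSO).** *Let $f$ be the squared loss, $n\ge3$ and $\lambda\le1/40$. Put $\psi'=\min\{\psi,\lambda^{-2}\sqrt{n/t}\}$. For every $t\ge1$,*
$$(\log n)^{-3/2}\,\psi'\lesssim\mathcal D_f\lesssim\mathcal E_f\lesssim\psi'.$$
*If $n^{1-\varepsilon}\ge\lambda\sqrt t$ for some $\varepsilon\in(0,1)$, then also $\mathcal D_f\gtrsim\varepsilon^2\psi$.*

In these lower bounds on $\mathcal D_f$, a safe rule fails to discard a feature of a problem whose solution is unique, non-degenerate and has one nonzero entry. That problem also has inactive features with much smaller margins. The next example has none.

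### 3.3 Identification time

**Theorem 3.5 (Three features).** *Let $f$ be the logistic loss, $\lambda\le\lambda_0$, $R=1/(400\lambda)$ and $e^{-R/16}\le\delta\le1$. For $n=3$ there are finitely supported distributions $\Lambda_0,\Lambda_1$ such that:*

*(i) under $\Lambda_0$, the unique solution is $(R/2,0,R/2)$, and $Z^\star=(1,1-\delta,1)$;*

*(ii) under $\Lambda_1$, every solution has $\beta_2\ne0$;*

*(iii) $\mathrm{KL}(\Lambda_0\|\Lambda_1)\lesssim\lambda^5\delta^4$.*

*Let $T$ be the stopping time at which a sequential rule discards feature 2. If $\mathbb P_{\Lambda_1}(T<\infty)\le\alpha$, then*
$$\mathbb E_{\Lambda_0}T\gtrsim\lambda^{-5}\delta^{-4}\log(1/\alpha).$$
*For $f=f^\lambda$ the same holds for all $\delta\in(0,1]$, with the exponent $5$ replaced by $6$.*

Taking $\delta=e^{-R/16}$ rules out, for logistic regression, any safe identification bound of the form $\mathrm{poly}(n,1/\lambda)\,\delta^{-4+\varepsilon}$.

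**Remark 3.6 (Safety checks).** The check in Section 3.4 of Liang and Poon (2021) estimates the gradient at a computed point. For fixed $\lambda$, about $\delta^{-2}\log n$ samples give precision $\delta$. Its conclusion, however, presupposes that the optimality equations hold exactly on the retained support. Our bounds show that, without this premise, a screening procedure and its checks must together use order $\delta^{-4}\log n$ samples in the worst case.

**Remark 3.7 (Group norms).** The lower bounds on screening extend to any regularizer $\sum_g\Omega_g(\beta_g)$ with $n$ disjoint groups and data normalized by $\Omega_g^D(x_g)\le1$, where $\Omega_g^D$ is the dual norm. Choose $u_g$ with $\Omega_g^D(u_g)=1$, and multiply the $g$-th scalar feature by $u_g$. Since $\min\{\Omega_g(\beta_g):\langle u_g,\beta_g\rangle=z\}=|z|$, the problem reduces to $(P_\lambda)$ with the same margins.

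## 4 The hard distributions

### 4.1 From the optimal value to the certificate

Assume (H.1), (H.2) and $\lambda\le c_0/8$. Put
$$N=n-2,\qquad\omega=8\lambda/c_0,\qquad R=c_0^2/(16\lambda),$$
so that $\omega\le1$ and $\omega R=c_0/2$. With $g=|\phi'(-vR)|\ge c_0$, we use two choices of $(v,p)$:
$$\text{(I)}\quad v=0,\ \ p=\tfrac14;\qquad\qquad\text{(II)}\quad v=\tfrac12,\ \ p=2\lambda/g.$$
In both cases $p\le1/4$ and $pvg\le\lambda$. Let $\kappa\in[0,1]$ be a Lipschitz constant of $\phi'$ on $[-vR-R/4,\,-vR+R/4]$.

Fix $\delta\in(0,1]$, an integer $1\le k\le N$, and $\tau\in(0,1]$ with $pg\tau\le4\lambda$. Define
$$a=\frac{pg\tau}4,\qquad\bar b=\min\Big\{R,\ \frac{g\tau}{\kappa(1/k+\tau^2)}\Big\},\qquad\rho=\sqrt{a/\bar b},\qquad\Gamma=a\bar b,\tag{4.1}$$
with $\bar b=R$ if $\kappa=0$. Then $a\le\lambda$, and $\rho^2=\max\{a/R,\ p\kappa(1/k+\tau^2)/4\}\le1$.

For $h\in[-1,1]^N$, let $\sigma\in\{\pm1\}^N$ have independent coordinates with means $h_i$. Under $\Lambda^h$, the label is $y=1$ and $x$ is drawn from the following table.

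| Row | Probability | $x_1$ | $x_2$ | $x_{2+i}$, $1\le i\le N$ |
|---|---|---|---|---|
| A | $q=(\lambda+pvg)/(-\omega\phi'(c_0/2))$ | $\omega$ | $0$ | $\omega$ |
| B | $p$ | $-v$ | $0$ | $-v+\sigma_i/4$ |
| C$_\pm$ | $1/8$ each | $0$ | $\pm1$ | $\mp\rho$ |
| D | $q'=\lambda(1-\delta)/(-\phi'(0))$ | $0$ | $1$ | $0$ |

Here $0<q\le1/4$ and $0\le q'\le1/8$. The remaining probability is placed on $x=0$. For the four losses named above, multiplying $(x,y)$ by an independent random sign leaves $F$ unchanged and gives centered features and balanced labels.

Write $\beta=(\beta_1,\beta_2,\gamma)$, $b=\sum_i\gamma_i$, $w=\beta_1+b$ and $G(u)=(\phi(u)+\phi(-u))/8$. Up to an additive constant,
$$F(\beta)=q\,\phi(\omega w)+p\,\mathbb E\,\phi\big(-vw+\tfrac14\langle\sigma,\gamma\rangle\big)+G(\beta_2-\rho b)+q'\phi(\beta_2).\tag{4.2}$$

Moving mass $\bar b$ from feature 1 to $k$ features with $h_i=\tau$ gains about $\Gamma$. Rows C$_\pm$ charge only order $(\rho\bar b)^2$ for this move, but they shift the gradient of feature 2 by order $\rho\bar b=\sqrt\Gamma$. The next lemma makes this precise.

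**Lemma 4.1 (Square-root amplification).** *Suppose $pg\|h\|_\infty\le4\lambda$, and consider $(P_\lambda)$ under $\Lambda^h$.*

*(i) If all $h_i<0$, then $Re_1$ is the unique solution, every other feature has positive margin, and feature 2 has margin $\delta$.*

*(ii) Suppose that all $h_i\le\tau$, with equality for at least $k$ indices. If $\delta\le c_0\sqrt\Gamma/(8\lambda)$, then every solution has $\beta_2\ne0$.*

### 4.2 Indistinguishable priors

Let $\ell=\log(eN)$ and $c_1=1/(18\cdot64^2)$. For integers $m\ge\ell$ and $1\le k\le\lceil N/2\rceil$, set
$$M=\frac15\sqrt{\frac\ell m},\qquad\tau=c_1M\Big(\frac{\log(eN/k)}\ell\Big)^2.\tag{4.3}$$

**Lemma 4.2 (Moment matching).** *There are probability measures $\nu_0$ on $[-M,-\tau]$ and $\nu_1$ on $[-M,\tau]$ with the following properties.*

*(i) For $j\in\{0,1\}$, draw $h\sim\nu_j^{\otimes N}$ and then $m$ conditionally independent copies of $\sigma$. The two resulting laws of these copies are within total variation distance $1/20$.*

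*(ii) Under $\nu_1^{\otimes N}$, at least $k$ entries of $h$ equal $\tau$ with probability at least $9/10$.*

The two lemmas give the bound from which Theorems 3.2(i), 3.3 and 3.4 follow.

**Proposition 4.3.** *Take $\tau$ from (4.3), with $m\ge\max\{\ell,20pt\}$ and $pgM\le4\lambda$. Then no rule using $t$ samples is $(\delta,1/4)$-correct for any*
$$\delta\le\min\big\{1,\ c_0\sqrt\Gamma/(8\lambda)\big\}.$$

## 5 Conclusion

Without curvature assumptions on $F$, the fourth-root rate for the dual certificate is a statistical limit. Deciding whether one prescribed feature may be discarded is, in the worst case, as hard as estimating the whole certificate.

Our bounds are minimax, so the hard distributions depend on $t$ or $\delta$, and faster asymptotic rates remain possible for a fixed distribution. We have not closed the factor $(\log n)^{3/2}$ for the low-dimensional LASSO, nor determined the exact power of $\lambda$ for low-dimensional logistic regression.

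## A Appendix

### A.1 Preliminaries

We use the following standard facts, where the $\iota_s$ are independent uniform signs.

- **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The $L^1$ or $L^2$ norm of the absolute supremum of a centered empirical process is at most twice that of its Rademacher version. If $\varphi$ is $B$-Lipschitz and $\varphi(0)=0$, then the $L^2$ norm of $\sup_{z\in A}|\sum_s\iota_s\varphi(z_s)|$ is at most $2B$ times that of $\sup_{z\in A}|\sum_s\iota_sz_s|$.
- **Maximal and Bernstein inequalities** (Boucheron et al., 2013, Chapter 2). For finite $A$, $\mathbb E\max_{z\in A}\langle\iota,z\rangle\le\sqrt{2\log|A|}\max_{z\in A}\|z\|_2$. An average of $t$ independent centered variables, bounded by $B$ and with variances at most $V$, exceeds $\sqrt{2Vu/t}+2Bu/(3t)$ with probability at most $e^{-u}$.
- **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2). If $\pi_1$ is uniform on $\mathcal V$ and $\pi_{s+1}\propto\pi_se^{-\eta c_s}$, then every distribution $\pi$ on $\mathcal V$ satisfies $\sum_s\langle\pi_s-\pi,c_s\rangle\le\eta^{-1}\log|\mathcal V|+\frac\eta2\sum_s\|c_s\|_\infty^2$.
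- **Bretagnolle–Huber inequality** (Tsybakov, 2009, Lemma 2.6). For every event $E$, $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.

### A.2 Proofs for Section 3.1

**Proof of Proposition 3.1.** Put $\theta_s^\star=f_{y_s}'(x_s^\top\beta^\star)$ and $\xi=\frac1t\sum_s\theta_s^\star x_s-\nabla F(\beta^\star)$. Symmetrization, the maximal inequality and $\mathbb E(\theta^\star)^2\le2$ give
$$\mathbb E\|\xi\|_\infty\le4\sqrt{\log(2n)/t}\le4\lambda\epsilon_t.$$
For any numbers $\theta_s$, let $J=\frac1t\sum_s(\theta_s-\theta_s^\star)^2$. Since $\|x_s\|_\infty\le1$,
$$\Big\|-\frac1{\lambda t}\sum_s\theta_sx_s-Z^\star\Big\|_\infty\le\frac{\|\xi\|_\infty+\sqrt J}\lambda.\tag{A.1}$$

*Claim (i), empirical certificate.* Let $\hat\beta$ be an empirical minimizer, $\Delta=\hat\beta-\beta^\star$ and $\theta_s=f_{y_s}'(x_s^\top\hat\beta)$. Then $\|\Delta\|_1\le2/\lambda$. By (2.1) and monotonicity of $\partial\|\cdot\|_1$,
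$$J\le\langle-\lambda Z^{\star,(t)}+\lambda Z^\star-\xi,\Delta\rangle\le-\langle\xi,\Delta\rangle\le2\|\xi\|_\infty/\lambda.\tag{A.2}$$
Thus $\mathbb EJ\le8\epsilon_t$.

*Claim (i), online certificate.* Take the $\theta_s$ of Section 3.1 and $c_s(u)=\theta_sx_s^\top u+\lambda\|u\|_1$. There is a distribution $\pi$ on $\mathcal V$ with mean $\beta^\star$ and $\sum_u\pi(u)\|u\|_1=\|\beta^\star\|_1$. For this $\pi$,
$$\langle\pi_s-\pi,c_s\rangle\ge\theta_sx_s^\top(\beta_s-\beta^\star)+\lambda\|\beta_s\|_1-\lambda\|\beta^\star\|_1.$$
The point $\beta_s$ depends only on earlier samples. By (2.2), the right side therefore has expectation at least $\mathbb E(\theta_s-\theta_s^\star)^2$. Also $\frac12\|c_s\|_\infty^2\le(\theta_s^2+1)/\lambda^2$ and $\mathbb E\theta_s^2\le4+2\mathbb E(\theta_s-\theta_s^\star)^2$. The exponential weights bound gives
$$\mathbb EJ\le\epsilon_t+\epsilon_t(5+2\,\mathbb EJ),$$
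so $\mathbb EJ\le12\epsilon_t$ when $\epsilon_t\le1/4$.

For $\epsilon_t\le1/4$, (A.1) now bounds both expected errors by $4\epsilon_t+\sqrt{12\epsilon_t}/\lambda\le6\sqrt{\epsilon_t}/\lambda$, since clipping cannot increase the error. Both errors are always at most $2$, which covers $\epsilon_t>1/4$.

*Claim (ii).* We have $|\theta^\star|\le\sqrt2+1/\lambda$. Let $u=\log(2n/\alpha)$. Bernstein's inequality and a union bound give $\|\xi\|_\infty\le2\sqrt{u/t}+4u/(\lambda t)$ with probability at least $1-\alpha$. For large $C$ this is at most $\lambda^3\delta^2/64$. Then (A.1) and (A.2) bound the error by $\delta/64+\delta/\sqrt{32}<\delta/2$.

*Claim (iii).* Let $\Sigma=\mathbb E\,xx^\top$, with empirical version $\hat\Sigma$ and pseudoinverse $\Sigma^\dagger$. Put
$$\|u\|_\Sigma^2=u^\top\Sigma u,\qquad V^2=\xi^\top\Sigma^\dagger\xi,\qquad\zeta=\lambda^{-1}\sqrt{n/t}.$$
Since $|\theta^\star|\le2/\lambda$, we have $\mathbb EV^2\le4\zeta^2$. Almost surely $\xi$ lies in the range of $\Sigma$. Hence $\|\xi\|_\infty\le V$, and (A.2) gives $J=\Delta^\top\hat\Sigma\Delta\le V\|\Delta\|_\Sigma$.

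For $r>0$ let
$$U_r=\sup\big\{|u^\top(\hat\Sigma-\Sigma)u|:\ \|u\|_1\le2/\lambda,\ \|u\|_\Sigma\le r\big\}.$$
The square function is $(4/\lambda)$-Lipschitz on $[-2/\lambda,2/\lambda]$. Symmetrization and contraction thus give $(\mathbb EU_r^2)^{1/2}\le16r\zeta$.

If $\|\Delta\|_\Sigma>r$, then $u=r\Delta/\|\Delta\|_\Sigma$ is admissible in this supremum and satisfies $u^\top\hat\Sigma u\le rV$. Therefore $r\le V+U_r/r$, and Markov's inequality gives $\mathbb P(\|\Delta\|_\Sigma>r)\le(18\zeta/r)^2$. Integrating over $r$ yields $\mathbb E\|\Delta\|_\Sigma\le36\zeta$. By Cauchy–Schwarz, $\mathbb E\sqrt J\le\sqrt{2\zeta\cdot36\zeta}\le9\zeta$, and (A.1) completes the proof. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** The derivative $G'$ is odd, nondecreasing and $\frac14$-Lipschitz. By (H.2), $G'(u)\ge c_0u/4$ on $[0,c_0]$. Put $\beta^0=Re_1$ and $a_i=pgh_i/4\in[-\lambda,\lambda]$. From (4.2) and the definitions of $q$ and $q'$,
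$$-\nabla F(\beta^0)=\big(\lambda,\ \lambda(1-\delta),\ \lambda+a_1,\dots,\lambda+a_N\big).\tag{A.3}$$

*Claim (i).* All entries of (A.3) after the first lie in $[0,\lambda)$. Hence $\beta^0$ is optimal, the margins are as stated, and every solution is a multiple of $e_1$. Uniqueness of $\theta^\star$ on row A forces $\phi'(\omega w)=\phi'(c_0/2)$. By (H.2), this gives $w=R$.

*Claim (ii).* Let $S$ be a set of $k$ indices with $h_i=\tau$, and consider
$$\beta'=\big(R-\bar b,\ 0,\ (\bar b/k)\mathbf 1_S\big).$$
This point has $w=\|\beta'\|_1=R$ and $b=\bar b$. The average of the $\sigma_i$ over $S$ lies in $[-1,1]$, has mean $\tau$, and has second moment at most $1/k+\tau^2$. Apply the quadratic upper bound for functions with Lipschitz derivative to the second and third terms of (4.2). With (4.1), this gives
$$P_\lambda(\beta')-P_\lambda(\beta^0)\le-a\bar b+\frac{p\kappa\bar b^2}{32}\Big(\frac1k+\tau^2\Big)+\frac{\rho^2\bar b^2}8\le-\frac34a\bar b.\tag{A.4}$$

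On the other hand, convexity and (A.3) give, for every $\beta$,
$$P_\lambda(\beta)-P_\lambda(\beta^0)\ge\sum_j\big(\lambda|\beta_j|+\partial_jF(\beta^0)\beta_j\big)\ge\sum_i\big(\lambda|\gamma_i|-(\lambda+a_i)\gamma_i\big).$$
If $\gamma_i\ge0$, the $i$-th term equals $-a_i\gamma_i\ge-a\gamma_i$. If $\gamma_i<0$, it equals $(2\lambda+a_i)|\gamma_i|\ge\lambda|\gamma_i|\ge-a\gamma_i$. Thus
$$P_\lambda(\beta)-P_\lambda(\beta^0)\ge-ab.\tag{A.5}$$

By (A.4) and (A.5), every solution has $b\ge\frac34\bar b$, and hence $\rho b\ge\frac34\sqrt\Gamma$. Note that $\sqrt\Gamma\le\sqrt{\lambda R}=c_0/4$. A solution with $\beta_2=0$ would then satisfy
$$-\partial_2F(\beta)=\lambda(1-\delta)+G'(\rho b)\ge\lambda(1-\delta)+\tfrac3{16}c_0\sqrt\Gamma>\lambda,\tag{A.6}$$
which contradicts optimality. ∎

**Proof of Lemma 4.2.** Set $L=\lceil\log(10N)\rceil$ and $\chi=\max\{1/3,\log(N/(40k))\}$. Then
$$\ell\le L\le4\ell,\qquad\tfrac1{16}\log(eN/k)\le\chi\le L.$$
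Let $z_j=\cos(j\pi/L)$ for $0\le j\le L$, and let $z_*=\cosh(\chi/L)>1$. Lagrange interpolation gives weights $d_j$, of sign $(-1)^j$, such that $Q(z_*)=\sum_jd_jQ(z_j)$ for every polynomial $Q$ of degree at most $L$. Taking $Q=1$ gives $\sum_jd_j=1$. Taking the Chebyshev polynomial of degree $L$ gives $\sum_j|d_j|=\cosh\chi$. Hence
$$W:=\sum_{j\text{ even}}d_j=1+\sum_{j\text{ odd}}|d_j|=\cosh^2(\chi/2)\le e^\chi.$$

Let $\tilde\nu_0$ put mass $d_j/W$ at $z_j$ for even $j$. Let $\tilde\nu_1$ put mass $|d_j|/W$ at $z_j$ for odd $j$, and mass $1/W$ at $z_*$. These probability measures have equal moments up to order $L$. So do their images $\nu_0,\nu_1$ under the affine map sending $1$ to $-\tau$ and $z_*$ to $\tau$. Since $\coth u\le1+1/u$, this map sends $-1$ to
$$\tau-2\tau\coth^2\big(\chi/(2L)\big)\ge-18\tau L^2/\chi^2\ge-M.$$
The supports are therefore as claimed.

*Claim (i).* With respect to the uniform law, $m$ independent signs $\iota_1,\dots,\iota_m$ with mean $u$ have density $\sum_{I\subseteq\{1,\dots,m\}}u^{|I|}\prod_{s\in I}\iota_s$. By Parseval's identity, the squared $L^2$ distance between the mixtures of this density under $\nu_0$ and $\nu_1$ is at most
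$$4\sum_{j>L}\binom mjM^{2j}\le4\sum_{j>L}\Big(\frac{emM^2}j\Big)^j\le4\sum_{j>L}e^{-2j}\le e^{-2L}.$$
Here we used $mM^2\le L/25$. The total variation distance for one coordinate is thus at most $e^{-L}/2\le1/(20N)$. The $N$ coordinates are independent under either prior, which proves (i).

*Claim (ii).* The number $X$ of entries equal to $\tau$ is binomial with parameters $N$ and $1/W$. If $\chi=1/3$, then $1-1/W\le1/20$. In this case $X<k$ implies $N-X>N/2$, which has probability at most $1/10$ by Markov's inequality. Otherwise $\mathbb EX\ge Ne^{-\chi}=40k$, and Chebyshev's inequality gives $\mathbb P(X<k)\le4/\mathbb EX\le1/10$. ∎

**Proof of Proposition 4.3.** Let $\mathbb Q_j$ be the law of $t$ samples from $\Lambda^h$, with $h\sim\nu_j^{\otimes N}$. The sequence of rows is independent of $h$, and only row B involves $h$. That row occurs more than $m$ times with probability at most $pt/m\le1/20$. By Lemma 4.2(i), the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $1/10$.

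By Lemma 4.1(i), a $(\delta,1/4)$-correct rule discards feature 2 with $\mathbb Q_0$-probability at least $3/4$. By Lemmas 4.1(ii) and 4.2(ii), it does so with $\mathbb Q_1$-probability at most $1/4+1/10$. These probabilities differ by more than $1/10$, a contradiction. ∎

### A.4 Proofs for Sections 3.2 and 3.3

All upper bounds follow from Proposition 3.1 and Section 2.2. For the lower bounds, note that $\ell\asymp\log n$. For $\varepsilon\in(0,1)$, put $k_\varepsilon=\lceil N^{1-\varepsilon}/2\rceil$. Then $n^{1-\varepsilon}/6\le k_\varepsilon\le N^{1-\varepsilon}$, and (4.3) with $k=k_\varepsilon$ gives $\tau\ge c_1\varepsilon^2M$.

We begin with Theorem 3.5, which is used for Theorem 3.2(ii).

**Proof of Theorem 3.5.** Take $c_0=1/5$, choice (II), $N=k=1$ and $\tau=8\delta^2/R^2$. For small $\lambda_0$ we have $\tau\le1/2$ and $R^3\le2e^{R/8}$.

For $f^\lambda$ we may take $\kappa=0$, and $g=R/4$. For the logistic loss, $g\ge1/2$ and we may take $\kappa=e^{-R/4}$, so that $\delta\ge e^{-R/16}$ implies $g\tau\ge2\kappa R$. In both cases
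$$\bar b=R,\qquad\Gamma=\tau/800,\qquad c_0\sqrt\Gamma/(8\lambda)=\delta.$$

Modify the first column of the table, so that rows B and C$_\pm$ become
$$\big(-\tfrac12-\tfrac\sigma4,\ 0,\ -\tfrac12+\tfrac\sigma4\big)\qquad\text{and}\qquad\pm(\rho,1,-\rho).$$
Let $\Lambda_0$ and $\Lambda_1$ correspond to $h=0$ and $h=\tau$. Formula (4.2) still holds, now with $w=\beta_1+\beta_3$ and $\gamma=b=\beta_3-\beta_1$.

At $\beta^0=(R/2,0,R/2)$, the gradient of $F$ in the coordinates $(w,\beta_2,b)$ is $-(\lambda,\lambda(1-\delta),\lambda h/2)$. Since $\|\beta\|_1\ge w+|\beta_2|$, convexity gives
$$P_\lambda(\beta)-P_\lambda(\beta^0)\ge-\lambda hb/2.\tag{A.7}$$

For $h=0$, this shows that $\beta^0$ is optimal, with $Z^\star=(1,1-\delta,1)$. Every solution therefore has $\beta_2=0$. Uniqueness of $\theta^\star$ on rows A and C$_\pm$ gives $w=R$ and $b=0$. This proves (i).

For $h=\tau$, inequality (A.7) is (A.5). The point $\beta'=(0,0,R)$ has $w=b=\|\beta'\|_1=R$, so it satisfies (A.4). Then (A.6) proves (ii).

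Next,
$$\mathrm{KL}(\Lambda_0\|\Lambda_1)=-\tfrac p2\log(1-\tau^2)\le p\tau^2\lesssim p\lambda^4\delta^4.$$
We have $p\le4\lambda$ for the logistic loss and $p\asymp\lambda^2$ for $f^\lambda$, which proves (iii).

Finally, suppose that $\mathbb E_{\Lambda_0}T<\infty$. Let $S_t$ be the log-likelihood ratio of $\Lambda_0$ to $\Lambda_1$ on the first $t$ samples. Its increments are bounded. A change of measure, Jensen's inequality and Wald's identity give
$$\alpha\ge\mathbb P_{\Lambda_1}(T<\infty)=\mathbb E_{\Lambda_0}e^{-S_T}\ge\exp\big(-\mathrm{KL}(\Lambda_0\|\Lambda_1)\,\mathbb E_{\Lambda_0}T\big).$$
The bound on $\mathbb E_{\Lambda_0}T$ follows. ∎

**Proof of Theorem 3.2.** Use $f^\lambda$ and choice (II), so that $\kappa=0$, $g\asymp1/\lambda$ and $p\asymp\lambda^2$. Take $m=\lceil\max\{\ell,20pt\}\rceil$. Then $pgM=2\lambda M\le4\lambda$, and
$$M\asymp\min\big\{1,\ \lambda^{-1}\sqrt{\log n/t}\big\}\ge\lambda^2\psi^2.\tag{A.8}$$
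With $k=1$ we have $\Gamma=aR\asymp\tau\asymp M$. For small $\lambda_0$ and an absolute constant $c>0$, Proposition 4.3 then excludes $(\delta,1/4)$-correct rules for every
$$\delta\le\min\big\{1,\ c\lambda^{-3/2}(\log n/t)^{1/4}\big\}.$$
This proves (i). It also shows that a $(\delta,\alpha)$-correct rule needs $t\gtrsim\lambda^{-6}\delta^{-4}\log n$.

Now pad the two distributions of Theorem 3.5 with zero features. Apply the Bretagnolle–Huber inequality to the event that feature 2 is kept. This gives $2\alpha\ge\frac12e^{-t\,\mathrm{KL}(\Lambda_0\|\Lambda_1)}$, so $t\gtrsim\lambda^{-6}\delta^{-4}\log(1/(4\alpha))$. Since $\log(n/\alpha)\le3\log n+\log(1/(4\alpha))$, claim (ii) follows. ∎

**Proof of Theorem 3.3.** Constants here depend on $c_0$. Use choice (I), for which $c_0\le g\le\sqrt2$, with
$$\kappa=1,\qquad k=k_\varepsilon,\qquad m=\lceil5\lambda^{-6}\psi^{-4}\log n\rceil.$$
Then $m\ge\max\{\ell,5t\}$, $M\asymp\lambda^3\psi^2$ and $M\le\lambda$, so Proposition 4.3 applies. The hypothesis on $n$ gives $k\gtrsim\lambda^{-4}\psi^{-2}$, and we have $\tau\gtrsim\varepsilon^2\lambda^3\psi^2$. By (4.1),
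$$\Gamma\gtrsim\min\{\tau/\lambda,\ k\tau^2,\ 1\}\gtrsim\varepsilon^4\lambda^2\psi^2.$$
Hence $\mathcal D_f\gtrsim\varepsilon^2\psi$. ∎

**Proof of Theorem 3.4.** Use choice (II), with $\kappa=1$ and $g=1+R/2\asymp1/\lambda$. Take $m=\lceil\max\{\ell,20pt\}\rceil$, so that (A.8) holds again. Since $\tau\le1$, (4.1) gives $\Gamma\gtrsim\min\{\tau,k\tau^2\}$. By Proposition 4.3,
$$\mathcal D_f\gtrsim\min\big\{1,\ \sqrt\tau/\lambda,\ \sqrt k\,\tau/\lambda\big\}.$$

First take $k=\lceil N/2\rceil$, so that $\tau\gtrsim M/\log^2n$. By (A.8) and $\sqrt n\gtrsim\log^2n$,
$$\frac{\sqrt\tau}\lambda\gtrsim\frac\psi{\log n},\qquad\frac{\sqrt k\,\tau}\lambda\gtrsim\min\Big\{1,\ \frac{\lambda^{-2}\sqrt{n/t}}{(\log n)^{3/2}}\Big\}.$$
This proves the first lower bound.

If $n^{1-\varepsilon}\ge\lambda\sqrt t$, take $k=k_\varepsilon$ instead. Then $kM\gtrsim1$ by (A.8). Thus $\Gamma\gtrsim\varepsilon^4M\gtrsim\varepsilon^4\lambda^2\psi^2$, and $\mathcal D_f\gtrsim\varepsilon^2\psi$. ∎
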